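# Large Sparse Mean and Covariance Estimation under Heavy Tails: Screened Huber's M-Estimation and a Statistical-Query Barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regularized Huber estimation treats a sparse covariance matrix as the sparse mean of a vector of products with finite variances. We study what happens without this variance. Let the mean of a $d$-dimensional distribution be $s$-sparse, and let every unit projection have $q$-th central moment at most one, where $1<q\le2$. Up to logarithms, write the Euclidean error from $n$ samples as $(s^a/n)^{1-1/q}$. The minimax exponent is $a=1$, while coordinatewise estimators need $a\ge q/(2q-2)$. Given $q$ and $s$, one screening pass lets the regularized Huber estimator attain $a=2/q$ in nearly linear time. When $d$ exceeds a large power of $s$, this exponent is optimal among statistical-query algorithms with at most $d^2/\mathrm{poly}(s)$ queries, and polynomially many queries still require $a\ge2-q/2$. Low-degree tests obey the latter bound up to an arbitrarily small loss. In these models, heavy tails without any contamination therefore create a computational gap for every $q<2$. The estimator and the polynomial-query barrier extend to off-diagonal covariance estimation under a moment condition on quadratic forms. The exact exponent for polynomial time remains open.**

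Keywords: Heavy-tailed distribution, Sparsity, M-estimation, Statistical query, Computational-statistical gap

## I. Introduction

Mean vectors and covariance matrices are the inputs to most multivariate methods. When the dimension exceeds the sample size, they can be estimated accurately only under a structural assumption. For sparse parameters and light-tailed data, thresholding the empirical moments is enough [2].

Empirical moments are unreliable under heavy tails. Following Catoni [3], they can be replaced by truncated means or Huber's M-estimators, which gives robust pilot estimators for covariance matrices [4], [5]. Yu, Wei and Zhao [1] merge robustification and sparsification into one $\ell_1$-penalized Huber program. They view the covariance matrix as the mean of a vector of products, and obtain the rate $\sqrt{s\log d/n}$ when these products have bounded variances. In that setting, a simple convex program is statistically optimal.

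Less is known when only a moment of order $q<2$ exists. The optimal rate for a scalar mean is $n^{-(1-1/q)}$ [6], [7]. Cherapanamjeri, Tripuraneni, Bartlett and Jordan [8], whose work is closest to ours, bound the $q$-th moment of every projection. They show that the optimal rate for a dense mean is $(d/n)^{1-1/q}$ and attain it in polynomial time. For a sparse mean, thresholding scalar estimates gives $\sqrt s(\log d/n)^{1-1/q}$. The multivariate algorithms of [10]–[12] assume at least a bounded variance, and [12] lists infinite variance as a direction for future work.

Computational barriers for sparse means are known under adversarial contamination [13], [14]. For uncontaminated heavy-tailed data, [15] gives low-degree evidence of a barrier for a median-of-means subroutine in dense covariance estimation. We know of no earlier barrier for estimating a sparse mean from uncontaminated samples.

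This paper asks whether efficient computation and statistical optimality remain compatible once the variance is lost. They are compatible for dense means with $q<2$ and for sparse means with $q=2$. For sparse means with $q<2$, we show that they are incompatible in two standard models of computation. We also show that a polynomial improvement over the regularized Huber estimator is available at almost no computational cost.

### A. Contributions

The table gives the exponent $a$ in the error $(s^a/n)^{1-1/q}$, up to logarithms, under Assumption 2 below. The query bounds require $d$ to exceed a large power of $s$.

| Estimators | Exponent $a$ | $q=2$ | $q=3/2$ | $q\to1$ |
|---|---|---|---|---|
| Unrestricted | $1$ | $1$ | $1$ | $1$ |
| Polynomially many statistical queries | $\ge2-q/2$ | $1$ | $5/4$ | $3/2$ |
| Proposed, and optimal for $d^2/\mathrm{poly}(s)$ queries | $2/q$ | $1$ | $4/3$ | $2$ |
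| Coordinatewise | $\ge q/(2q-2)$ | $1$ | $3/2$ | $\infty$ |

- We prove a computational gap for every $q<2$, for statistical queries (Theorem 8) and for low-degree tests (Theorem 10).
- We propose a screened Huber estimator that attains $a=2/q$ in nearly linear time (Theorem 7). Theorems 8 and 9 show that this exponent is exact for subquadratically many queries.
- We derive the corresponding estimator and query barrier for the off-diagonal part of a sparse covariance matrix, when quadratic forms have bounded $q$-th moments (Theorem 11).

### B. Organization

Section II reviews two existing approaches. Sections III and IV give the estimator and its algorithm. Section V states the main results, Section VI treats covariance matrices, and Section VII concludes. All proofs are in the Appendix.

### C. Notation

Throughout, $\theta=1-1/q$. The norm $\|\mathbf u\|_{(s)}$ is the Euclidean norm of the $s$ entries of $\mathbf u$ that are largest in absolute value. For a random variable, $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$. The Frobenius norm of the off-diagonal part of a matrix is $\|\cdot\|_{F,\mathrm{off}}$.

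The Huber loss $\rho_\alpha$ satisfies $\rho_\alpha(0)=0$ and has derivative $\psi_\alpha(x)=\max\{-\alpha,\min\{x,\alpha\}\}$, which acts on vectors entrywise. The constants $c$, $C$ and those hidden in $\lesssim$ and $\asymp$ are absolute, unless a subscript shows otherwise.

## II. Prior Art: Separable and Exhaustive Estimation

### A. Regularized Huber estimation

Given observations $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, consider

$$\min_{\boldsymbol\mu}\ \sum_{l=1}^d\frac1n\sum_{i=1}^n\rho_\alpha(x_{il}-\mu_l)+\lambda\|\boldsymbol\mu\|_1. \tag{1}$$

Off the diagonal, the unconstrained estimator of [1] is (1) applied to the entries of $\mathbf y\mathbf y^T/2$, where $\mathbf y$ ranges over pairwise differences of the data.

Call an estimator *separable* if its $l$-th entry depends on the data only through the column $(x_{1l},\dots,x_{nl})$. For fixed $\alpha$ and $\lambda$, the estimator (1) is separable. Its weakness is that the truncation biases of different coordinates can add up.

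### B. Exhaustive search

One can instead compute a median-of-means estimate along every direction in a net of sparse vectors, and search for a sparse vector that agrees with all of them, as in [9]. This is statistically optimal (Proposition 5), but it uses $\exp\{\Theta(s\log(d/s))\}$ directions.

## III. Problem Formulation

Let $\mathcal P_q(s)$ be the set of distributions on $\mathbb R^d$ whose mean $\boldsymbol\mu^*$ has at most $s$ nonzero entries and which satisfy

$$\sup_{\|\mathbf v\|_2=1}\mathbb E|\langle\mathbf v,\mathbf x-\boldsymbol\mu^*\rangle|^q\le1. \tag{2}$$

This is the moment condition of [8]. After rescaling, it covers multivariate $t$ distributions with more than $q$ degrees of freedom. It requires no symmetry or independence.

### A. The proposed estimator

Under (2), discarding a fraction $\varepsilon$ of whole observations causes a bias of at most $\varepsilon^\theta$ in Euclidean norm. We use this to discard observations until every coordinate has a small truncated variance. With $N=\lceil n/2\rceil$ and the weights $w_i\in\{0,1\}$ of Algorithm 1, define

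$$\widehat{\boldsymbol\mu}\in\arg\min_{\boldsymbol\mu}\ \sum_{l=1}^d\frac1N\sum_{i=1}^Nw_i\,\rho_\alpha(x_{il}-\mu_l)+\lambda\|\boldsymbol\mu\|_1. \tag{3}$$

For a level $\varepsilon\in(0,1]$, put

$$m=s^{2/q},\qquad\tau=\varepsilon^{-1/q},\qquad\alpha=\sqrt m\,\tau,\qquad\Delta=\varepsilon\tau=\varepsilon^\theta. \tag{4}$$

For confidence $1-\delta$, the estimator uses

$$L=\log(ed/\delta),\qquad\varepsilon=mL/N,\qquad\lambda=C_1\Delta/\sqrt s, \tag{5}$$

where $C_1$ is a sufficiently large absolute constant.

*Remark 1.* The screening is motivated by Maurey's factorization theorem [16], by which a change of density turns (2) into a second-moment bound. A sample reveals only truncated variances, and the exponent $2/q$ arises from working with those. We find the weights by multiplicative updates [17], which have also been used for robust mean estimation in [18].

## IV. Computational Algorithm

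**Algorithm 1: Screened Huber's M-estimation.**

> **Input:** $\mathbf x_1,\dots,\mathbf x_n$, $q$, $s$, $\delta$.
>
> Let $\mathbf c$ be the coordinatewise median of $\mathbf x_{N+1},\dots,\mathbf x_n$. Set $u_l=1$ for all $l$.
>
> **For** $i=1,\dots,N$:
> 1. Set $z_{il}=\min\{(x_{il}-c_l)^2/\alpha^2,1\}$ for all $l$.
> 2. Set $w_i=1$ if $\sum_lu_lz_{il}\le m^{-1}\sum_lu_l$, and $w_i=0$ otherwise.
> 3. Replace $u_l$ by $u_l(1+w_iz_{il})$ for all $l$.
>
> **Output:** a solution of (3).

The loop takes $O(nd)$ arithmetic operations. Problem (3) splits into $d$ scalar convex problems. Each is piecewise quadratic with at most $2N+1$ breakpoints and can be solved by sorting. The total cost is $O(nd\log n)$.

## V. Main Results

### A. Assumptions

**Assumption 2.** *The observations are i.i.d. from some $P\in\mathcal P_q(s)$, where $1<q\le2$ and $1\le s\le d$.*

We use two restricted models of computation.

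**Definition 3** (statistical queries). A statistical-query (SQ) algorithm with sample parameter $n$ adaptively chooses functions $\phi:\mathbb R^d\to[0,1]$, possibly at random. For each one, it receives an arbitrary number within
$$\max\{1/n,\sqrt{\mathrm{Var}_P(\phi)/n}\}$$
of $\mathbb E_P\phi$. Its computation is otherwise unrestricted.

This oracle is at least as accurate as the oracle $\mathrm{VSTAT}(n)$ of [19], so our lower bounds also hold for that oracle.

**Definition 4** (column degree). A statistic of the $n\times d$ data matrix has column degree at most $t$ if it is a sum of arbitrary functions, each of which depends on at most $t$ columns.

This is a form of the coordinate degree of [20], [21]. It includes all polynomials of degree $t$ in the entries.

### B. Statistical Theory

We begin with two benchmarks. The first follows from standard arguments, and the second shows the limit of separable methods such as (1).

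**Proposition 5** (minimax rate). *Let $d\ge Cs$ and $n\ge Cs\log(d/s)$, and put $r_n=(s\log(d/s)/n)^\theta$. Some estimator has Euclidean error $O(r_n)$ with probability at least $1-(s/d)^s$ under Assumption 2. Every estimator has error at least $cr_n$ with probability at least $1/3$ for some $P\in\mathcal P_q(s)$.*

**Proposition 6** (separable estimators). *Every separable estimator, randomized or not, has Euclidean error at least $c_q\sqrt s\,n^{-\theta}$ with probability at least $1/3$ for some $P\in\mathcal P_q(s)$.*

**Theorem 7** (screened estimator). *Suppose that Assumption 2 holds and $n\ge Cs^{2/q}\log(ed/\delta)$. With the parameters (4)–(5) and probability at least $1-\delta$,*

$$\|\widehat{\boldsymbol\mu}-\boldsymbol\mu^*\|_2\lesssim\left(\frac{s^{2/q}\log(ed/\delta)}n\right)^{1-1/q}
\quad\text{and}\quad
\|\widehat{\boldsymbol\mu}-\boldsymbol\mu^*\|_1\le\sqrt{2s}\,\|\widehat{\boldsymbol\mu}-\boldsymbol\mu^*\|_2.$$

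For every $q<2$ we have $2/q<q/(2q-2)$. Screening thus improves on all separable estimators by a power of $s$, up to the logarithm.

### C. Computational Limits

Define

$$B_1=s^{2/q},\qquad B_t=(s/t)^{2-q/2}\quad(2\le t\le s).$$

**Theorem 8** (SQ lower bound). *Let $1<q\le2$, $s\ge6$, $d\ge16s^{10}$, and $t\in\{1,\dots,s\}$. Consider an SQ algorithm with sample parameter $n$ that makes at most*

$$\frac13\left(\frac d{8s^{10}}\right)^{t+1}$$

*queries. There are a distribution $P\in\mathcal P_q(s)$ with $\|\boldsymbol\mu^*\|_2\le1$ and answers accurate to $1/n$ for which, with probability at least $1/3$, its Euclidean error is at least $c\min\{1,(B_t/n)^\theta\}$.*

If $d\ge64s^{20}$, the query budget is at least $d^{(t+1)/2}/3$. Any fixed polynomial budget therefore forces the exponent $2-q/2$, which exceeds the minimax exponent whenever $q<2$. The case $t=1$ is sharp.

**Theorem 9** (matching SQ algorithm). *Suppose that $P\in\mathcal P_q(s)$ and $\|\boldsymbol\mu^*\|_2\le1$. An SQ algorithm with at most $2d+s^2$ queries has Euclidean error at most $C\min\{1,(s^{2/q}/n)^\theta\}$. Under the conditions of Theorem 8, this is the optimal order for every budget between $2d+s^2$ and $d^2/(192s^{20})$.*

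The next theorem concerns statistics computed from the sample itself.

**Theorem 10** (low-degree lower bound). *Let $1<q<2$ and $0<\gamma<1-q/2$. Let $s\ge C_\gamma$ and $d\ge s^{7+24/\gamma}$. There are distributions $P_\varnothing$ and $P_J$ in $\mathcal P_q(s)$, indexed by the $s$-subsets $J$ of coordinates, such that $P_\varnothing$ has mean zero and the mean of each $P_J$ has norm*

$$\tfrac1{12}\min\{1,(s^{2-q/2-\gamma}/n)^\theta\}.$$

*For uniformly random $J$, the samples $\mathbf X^0\sim P_\varnothing^{\otimes n}$ and $\mathbf X^1\sim P_J^{\otimes n}$ can be coupled so that every statistic $f$ of column degree at most $s^{\gamma/4}$ satisfies*

$$\Pr\left(|f(\mathbf X^1)-f(\mathbf X^0)|>\frac4s\sqrt{\mathrm{Var}f(\mathbf X^0)}\right)\le\frac Cs.$$

By the Cauchy–Schwarz inequality, the two expectations of $f$ then differ by $O(s^{-1/2})$ times the sum of its two standard deviations. No such statistic separates the hypotheses even weakly. Exhaustive search does separate them once $n\ge s^{2-q/2-\gamma}\gg s\log d$.

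In the hard instance, each coordinate is a small positive constant, cancelled on average by negative spikes. On the support $J$, these spikes are gathered into a small set of observations. Within that set they are offset by much rarer positive spikes, so the mean is nonzero and (2) still holds. Any few columns nevertheless have nearly their null distribution. The pattern of negative spikes resembles the planted non-expanding sets of [22].

## VI. Sparse Covariance Estimation

Let $\mathcal C_q(s)$ be the set of distributions on $\mathbb R^d$, $d\ge2$, whose covariance matrix $\boldsymbol\Sigma^*$ has spectral norm at most one and at most $s$ nonzero entries above the diagonal, and for which

$$\mathbb E\big|\langle\mathbf V,\bar{\mathbf x}\bar{\mathbf x}^T-\boldsymbol\Sigma^*\rangle\big|^q\le1,\qquad\bar{\mathbf x}=\mathbf x-\mathbb E\mathbf x, \tag{6}$$

for every symmetric $\mathbf V$ with zero diagonal and $\|\mathbf V\|_F=1$. For $q<2$, condition (6) allows infinite fourth moments. It is a joint condition on quadratic forms, so it differs from the coordinatewise assumption of [1].

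**Theorem 11.** *Let $1<q\le2$, and measure the error over $\mathcal C_q(s)$ in $\|\cdot\|_{F,\mathrm{off}}$.*

1. *If $n\ge Cs\log d$, exhaustive search has error $O((s\log d/n)^\theta)$ with probability at least $1-1/d$.*
2. *If $n\ge Cs^{2/q}\log d$, Algorithm 1 applied to the products from disjoint pairwise differences has error $O((s^{2/q}\log d/n)^\theta)$ with probability at least $1-1/d$. It takes $O(nd^2\log n)$ operations.*
3. *If $d\ge2s$, every estimator whose $(j,l)$ entry uses only columns $j$ and $l$ has error at least $c_q\sqrt s\,n^{-\theta}$ with probability at least $1/3$ for some member of the class.*
4. *The lower bound of Theorem 8 holds for $\mathcal C_q(s)$, with $\lfloor d/2\rfloor$ in place of $d$ in its conditions and its query budget.*

Part 3 covers the unconstrained estimator of [1] for every fixed choice of its parameters.

## VII. Conclusion

Under directional moment bounds, a finite variance is the exact boundary at which polynomially many statistical queries cease to attain the minimax rate for sparse means in high dimension. Below it, one screening pass improves the regularized Huber estimator polynomially.

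Three limitations remain. First, the exponents $2-q/2$ and $2/q$ differ by $(2-q)^2/(2q)$, and we have not closed this gap for polynomial budgets. Second, the lower bounds concern restricted models. In particular, the case $t=1$ counts queries and does not bound the running time of methods such as hashing. Third, our estimator needs $q$, $s$ and the moment bound, and its covariance version neither estimates the diagonal nor enforces positive definiteness.

## Appendix A: Proofs

### A. Technical Lemmata

**Lemma 12.** *Suppose that $\|\langle\mathbf v,\mathbf y\rangle\|_{L^q}\le\sigma$ for all unit $\mathbf v$. If $\pi_l\ge0$ and $\sum_l\pi_l\le1$, then $\|(\sum_l\pi_ly_l^2)^{1/2}\|_{L^q}\le\sqrt2\sigma$.*

*Proof:* For independent random signs $\zeta_l$, Khintchine's inequality [23] gives $(\sum_la_l^2)^{1/2}\le\sqrt2\,\mathbb E_\zeta|\sum_l\zeta_la_l|$. Take $a_l=\sqrt{\pi_l}\,y_l$, take $L^q$ norms, and apply the hypothesis for each choice of signs. ∎

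The next lemma controls the Huber bias using only truncated variances.

**Lemma 13.** *Use the parameters (4). Suppose that $\|\langle\mathbf v,\mathbf y\rangle\|_{L^q}\le2$ for all unit $\mathbf v$, and that a random weight $w\in[0,1]$ satisfies*

$$\mathbb E(1-w)\lesssim\varepsilon,\qquad\max_l\mathbb E[w\,\psi_\alpha(y_l)^2]\lesssim\varepsilon\tau^2.$$

*Then $\|\mathbb E[w\,\psi_\alpha(\mathbf y)]-\mathbb E\mathbf y\|_{(s)}\lesssim\Delta$.*

*Proof:* Fix a unit vector $\mathbf v$ supported on a set $J$ with $|J|\le s$. Hölder's inequality gives $|\mathbb E[(1-w)\langle\mathbf v,\mathbf y\rangle]|\lesssim\varepsilon^\theta$. It remains to bound $\mathbb E[w|D|]$, where $D=\langle\mathbf v,\mathbf y-\psi_\alpha(\mathbf y)\rangle$.

Let $H$ count the $l\in J$ with $|y_l|>\alpha$, and put $H_0=s^2/m$. Then

$$\mathbb E[wH]\lesssim s\varepsilon\tau^2/\alpha^2=H_0\,\varepsilon/s. \tag{7}$$

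By the Cauchy–Schwarz inequality, $|D|\le\sqrt H\,(\sum_lv_l^2y_l^2)^{1/2}$. Since $1/(2\theta)\ge1$, Lemma 12, Hölder's inequality and (7) give

$$\mathbb E[w|D|;H\le H_0]\lesssim\big(H_0^{1/(2\theta)-1}\,\mathbb E[wH]\big)^\theta\lesssim\sqrt{H_0}\,(\varepsilon/s)^\theta=\Delta,$$

because $\sqrt{H_0}=s^\theta$.

On the complement, (7) gives $\mathbb E[w;H>H_0]\lesssim\varepsilon/s$. There we use $|D|\le|\langle\mathbf v,\mathbf y\rangle|+(\sum_{l\in J}\psi_\alpha(y_l)^2)^{1/2}$. Applying Hölder's inequality to the first term and the Cauchy–Schwarz inequality to the second,

$$\mathbb E[w|D|;H>H_0]\lesssim(\varepsilon/s)^\theta+(\varepsilon/s)^{1/2}(s\varepsilon\tau^2)^{1/2}\le2\Delta.\qquad∎$$

We next construct the hard distributions. Fix $s\ge6$, $t\in\{1,\dots,s\}$ and $\varepsilon\in(0,1]$. Put

$$p=\begin{cases}2/s,&t=1,\\(t/s)^{q/2},&t\ge2,\end{cases}\qquad M=sp^{1-2/q}.$$

Then $2/s\le p\le1$ and $s\le M\le s^2/2$. Define three laws on $\{0,-s,M\}$, with the remaining mass at zero:

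| Law | Mass at $-s$ | Mass at $M$ |
|---|---|---|
| $\nu$ | $1/s+1/M$ | $s/M^2$ |
| $\nu_0$ | $0$ | $0$ |
| $\nu_1$ | $1/(ps)$ | $1/(pM)$ |

Every atom of $\nu$ has mass at least $s^{-3}$, and $\nu(0)\ge1-3/s$.

For a set $U$ of at most $s$ coordinates, draw $b\sim\mathrm{Bernoulli}(p)$. Given $b$, draw independent $W_l\sim\nu_b$ for $l\in U$ and $W_l\sim\nu$ for $l\notin U$. Let $G_U$ be the law of $\mathbf W$. With an independent $\xi\sim\mathrm{Bernoulli}(\varepsilon)$, let $P_U$ be the law of

$$\mathbf x=\frac{\xi\,\varepsilon^{-1/q}}{12}\,\mathbf Z,\qquad\mathbf Z=\frac{\mathbf 1+\mathbf W}{\sqrt s}. \tag{8}$$

**Lemma 14.**

1. *$P_U$ belongs to $\mathcal P_q(s)$ and has mean $\varepsilon^\theta\mathbf 1_U/(12\sqrt s)$.*
2. *If $|U|\le t$, then $\mathrm{TV}(G_U,G_\varnothing)\le22/B_t$.*
3. *If $|U|\le t$, $t\ge2$, $0<\eta\le1$ and $2(t/s)^{1-q/2}s^{3\eta}\le1$, then $\Lambda=dG_U/dG_\varnothing$ satisfies $\mathbb E_{G_\varnothing}\Lambda^{1+\eta}\le1+Cs^{6\eta}/B_t$.*

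*Proof:* (1) The law $\nu$ has mean $-1$ and second moment at most $3s$. Both $\nu_0$ and $\nu_1$ have mean zero, and $\nu_1$ has second moment at most $2M/p=2sp^{-2/q}$. Hence $\mathbb E[\mathbf Z\mid b]=\mathbf 1_U/\sqrt s$. For unit $\mathbf v$, conditional independence gives

$$\mathbb E|\langle\mathbf v,\mathbf Z\rangle|^q\le\mathbb E(4+2bp^{-2/q})^{q/2}\le6.$$

Thus $\|\langle\mathbf v,\mathbf x\rangle\|_{L^q}\le1/2$, and centering gives (2).

(2) Let $H$ count the nonzero $W_l$ with $l\in U$. The total variation distance is at most the sum of the absolute probability differences over the nonzero configurations on $U$.

For $a\ne0$, the probability that $W_l=a$ is the only nonzero entry is $\Pr(W_l=a)-\Pr(W_l=a,H\ge2)$. The two values of $\Pr(W_l=a)$ differ by at most $1/M$. Also $(H+1)\mathbf 1\{H\ge2\}\le\frac32H(H-1)$. Therefore

$$\mathrm{TV}(G_U,G_\varnothing)\le\frac{2t}M+\frac32t(t-1)\left(\frac4{ps^2}+\frac9{s^2}\right).$$

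For $t=1$, we have $M\ge B_1/2$. For $t\ge2$, we have $t/M=t^2/(ps^2)=1/B_t$. The bound follows in both cases.

(3) We have $\Lambda\le s^{3H}(1-3/s)^{-s}\le64s^{3H}$ and $\Lambda^{1+\eta}\le\Lambda+(\Lambda-1)_+\Lambda^\eta$. On $\{H\le1\}$, the last term has expectation at most $64s^{3\eta}\,\mathrm{TV}(G_U,G_\varnothing)$. On $\{H\ge2\}$, its expectation is at most

$$64\,\mathbb E_{G_U}[s^{3\eta H};H\ge2]\le64p\sum_{j\ge2}\frac1{j!}\left(\frac{2ts^{3\eta}}{ps}\right)^j\le\frac{256s^{6\eta}}{B_t},$$

since the ratio in parentheses is at most one by hypothesis. ∎

The next lemma shows that a single query usually detects the effect of at most $t$ coordinates of the support. Its iteration is in the spirit of regularity arguments for Boolean functions; see [24] for background.

**Lemma 15.** *Let $d\ge16s^{10}$ and let $J$ be a uniformly random $s$-subset. For every $[0,1]$-valued function $\phi$ of $\mathbf W$,*

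$$\Pr_J\big(|\mathbb E_{G_J}\phi-\mathbb E_{G_\varnothing}\phi|>23/B_t\big)\le(8s^{10}/d)^{t+1}.$$

*Proof:* Put $g_b=d\nu_b/d\nu-1$. Then $\mathbb E_\nu g_b=0$ and $\mathbb E_\nu g_b^2\le s^3$. For disjoint sets $U$ and $R$, define

$$\kappa(R\mid U)=\mathbb E\Big[\phi(\mathbf W)\prod_{l\in R}g_b(W_l)\Big],$$

where $(b,\mathbf W)$ is drawn as in the definition of $G_U$. Expanding the likelihood ratio conditionally on $b$ gives, for $U\subseteq J$,

$$\mathbb E_{G_J}\phi-\mathbb E_{G_U}\phi=\sum_{\varnothing\ne R\subseteq J\setminus U}\kappa(R\mid U). \tag{9}$$

Given $b$, the products belonging to different sets $R$ are orthogonal. Bessel's inequality, followed by Jensen's inequality over $b$, gives $\sum_{|R|=j}\kappa(R\mid U)^2\le s^{3j}$.

Call a nonempty $R$ *heavy for $U$* if $|\kappa(R\mid U)|>(2s^3)^{-|R|}$. For each $U$, at most $(4s^9)^j$ sets of size $j$ are heavy.

Start from $U=\varnothing$. While $J\setminus U$ contains a set that is heavy for $U$, add one such set to $U$. When the process stops, the right side of (9) has absolute value at most

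$$\sum_{j\ge1}s^j(2s^3)^{-j}\le s^{-2}\le1/B_t.$$

If the final $U$ has at most $t$ elements, Lemma 14(2) gives the desired estimate.

Otherwise, $J$ contains a sequence of disjoint sets of total size $k>t$, each heavy for the union of its predecessors. There are $2^{k-1}$ choices of their sizes, so there are at most $2^{k-1}(4s^9)^k$ such sequences. Each lies in $J$ with probability at most $(s/d)^k$. The total probability is at most $\frac12\sum_{k>t}(8s^{10}/d)^k\le(8s^{10}/d)^{t+1}$. ∎

### B. Proof of Proposition 5

*Proof:* Take a $1/2$-net of the unit sphere of each $2s$-dimensional coordinate subspace. Their union $\mathcal N$ satisfies $\log|\mathcal N|\lesssim s\log(d/s)$. Split the sample into $h=\lceil C's\log(d/s)\rceil$ blocks of size $n_0=\lfloor n/h\rfloor$.

The von Bahr–Esseen inequality [25] states that $\mathbb E|\sum Y_i|^q\le2\sum\mathbb E|Y_i|^q$ for independent centered variables. Each projected block mean therefore has error at most $r=8n_0^{-\theta}$ with probability at least $3/4$. By Hoeffding's inequality, all projected medians are accurate to $r$ except with probability $|\mathcal N|e^{-h/8}\le(s/d)^s$. Any $s$-sparse vector that agrees with all these medians to within $r$ has error at most $4r$.

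For the lower bound, the sparse Varshamov–Gilbert lemma [26] gives $\exp\{cs\log(d/s)\}$ unit $s$-sparse vectors $\mathbf u$ at mutual distance at least $1/2$. Let $\mathbf x=\xi\varepsilon^{-1/q}(\mathbf u+\mathbf g)/4$, with independent $\xi\sim\mathrm{Bernoulli}(\varepsilon)$ and standard Gaussian $\mathbf g$. These laws satisfy (2) and have means $\varepsilon^\theta\mathbf u/4$. The Kullback–Leibler divergences between their samples are at most $2n\varepsilon$. Apply Fano's inequality with $\varepsilon=c's\log(d/s)/n$. ∎

### C. Proof of Proposition 6

*Proof:* Choose an integer $T\ge1$ with $n^{1/q}\le2^T\le2n^{1/q}$. Put

$$a=n^{-\theta}/6,\qquad\omega=1-3a(1-2^{-T}),\qquad\beta=a/\omega\in[a,1/3].$$

Let $y_0=1$ and $y_j=2y_{j-1}+3\beta$, so that $y_j\le2^{j+1}$. Consider a mixture with the following components.

- With weight $\omega$, take the law on $\{-1,1\}$ with mean $\beta$.
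- For $1\le j\le T$, with weight $3a2^{-j}$, take $y_j$ with probability $1/3$ and $-y_{j-1}$ with probability $2/3$.

Every component has mean $\beta$. The mixture is symmetric except for the atom at $y_T$, whose mass is $a2^{-T}\le1/(6n)$.

Draw one component, draw $s$ coordinates independently from it, and set the other coordinates to zero. By conditional independence, the left side of (2) is at most

$$1+\sum_{j=1}^T3a2^{-j}2^{(j+1)q}\le C_q.$$

After multiplication by a constant $c_q\le1$, this vector and its negative both have laws in $\mathcal P_q(s)$.

The two laws of any one data column are within total variation $1/6$. Under one of the two distributions, a separable estimator therefore misses the sign of an expected fraction at least $5/12$ of the $s$ coordinates. With probability at least $1/3$, it misses at least $s/8$ signs. Each of these coordinates has error at least $c_q\beta$. ∎

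### D. Proof of Theorem 7

*Proof:* We use two martingale bounds. First, let $A_i\in[0,1]$ be adapted, with conditional means $\bar A_i$. Each of

$$\sum_iA_i\le2\sum_i\bar A_i+u,\qquad\sum_i\bar A_i\le2\sum_iA_i+2u \tag{10}$$

fails with probability at most $e^{-u}$. This follows from the conditional bounds $\mathbb Ee^{A_i}\le e^{2\bar A_i}$ and $\mathbb Ee^{-A_i}\le e^{-\bar A_i/2}$.

Second, consider a martingale with increments bounded by $K$. Freedman's inequality [27] bounds by $2e^{-u}$ the probability that its predictable variance is at most $v$ while its absolute value exceeds $C(\sqrt{vu}+Ku)$.

We take $u=3L$ throughout. The exceptional events below then have total probability at most $\delta$. The sample size condition lets us assume that $\varepsilon$ is smaller than any given absolute constant.

*Step 1: centering.* We have $\Pr(|x_l-\mu_l^*|>4)\le1/4$. Hoeffding's inequality gives $\|\mathbf c-\boldsymbol\mu^*\|_\infty\le4$ with probability at least $1-\delta/4$. Condition on such a $\mathbf c$.

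*Step 2: screening.* Let $\boldsymbol\pi_i$ be the vector $\mathbf u$ before step $i$, normalized to sum to one. Define

$$z_l(\mathbf x)=\min\{(x_l-c_l)^2/\alpha^2,1\},\qquad a_i(\mathbf x)=\min\{m\langle\boldsymbol\pi_i,\mathbf z(\mathbf x)\rangle,1\}.$$

Let $w_i(\mathbf x)=\mathbf 1\{m\langle\boldsymbol\pi_i,\mathbf z(\mathbf x)\rangle\le1\}$, so that $w_i=w_i(\mathbf x_i)$. These functions are determined before $\mathbf x_i$ is seen. Write $\mathbb E_{\mathbf x}$ for expectation over a fresh observation. Lemma 12 gives

$$\mathbb E_{\mathbf x}[1-w_i(\mathbf x)]\le\mathbb E_{\mathbf x}a_i(\mathbf x)\le\tau^{-q}\,\mathbb E_{\mathbf x}\Big(\sum_l\pi_{il}(x_l-c_l)^2\Big)^{q/2}\le36\varepsilon.$$

By (10),

$$\sum_i(1-w_i)\le\sum_ia_i(\mathbf x_i)\lesssim N\varepsilon=mL. \tag{11}$$

At step $i$, the sum $\sum_lu_l$ is multiplied by $1+w_i\langle\boldsymbol\pi_i,\mathbf z(\mathbf x_i)\rangle\le\exp\{a_i(\mathbf x_i)/m\}$. Since $1+z\ge2^z$ on $[0,1]$, every $l$ satisfies

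$$(\log2)\sum_iw_iz_{il}\le\log d+\frac1m\sum_ia_i(\mathbf x_i)\lesssim L. \tag{12}$$

Put $\bar w(\mathbf x)=N^{-1}\sum_iw_i(\mathbf x)$. The second bound in (10) and a union bound give $\mathbb E_{\mathbf x}[\bar wz_l]\lesssim L/N$ for all $l$. Since $\varepsilon\tau^2\ge1$,

$$\mathbb E_{\mathbf x}[\bar w\,\psi_\alpha(x_l-\mu_l^*)^2]\le2\alpha^2\,\mathbb E_{\mathbf x}[\bar wz_l]+32\lesssim\varepsilon\tau^2. \tag{13}$$

*Step 3: the score.* Let $\mathbf g=N^{-1}\sum_iw_i\psi_\alpha(\mathbf x_i-\boldsymbol\mu^*)$. Each coordinate of

$$N\big(\mathbf g-\mathbb E_{\mathbf x}[\bar w\,\psi_\alpha(\mathbf x-\boldsymbol\mu^*)]\big)$$

is a martingale sum with increments at most $2\alpha$. By (13), its predictable variance is $O(N\varepsilon\tau^2)$. Freedman's inequality gives

$$\big\|\mathbf g-\mathbb E_{\mathbf x}[\bar w\,\psi_\alpha(\mathbf x-\boldsymbol\mu^*)]\big\|_\infty\lesssim\sqrt{\varepsilon\tau^2L/N}+\alpha L/N=2\Delta/\sqrt m.$$

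Apply Lemma 13 to the realized function $\bar w$ and to $\mathbf y=\mathbf x-\boldsymbol\mu^*$. Since $m\ge s$, a sufficiently large $C_1$ gives

$$\|\mathbf g\|_{(s)}\le C_1\Delta=\sqrt s\,\lambda. \tag{14}$$

*Step 4: the estimator.* Let $h_l(v)=N^{-1}\sum_iw_i\psi_\alpha(x_{il}-v)$. This function is nonincreasing, and $h_l(\mu_l^*)=g_l$.

Since $\alpha\ge16$, the inequality $|x_{il}-\mu_l^*|>\alpha/2$ implies $z_{il}\ge1/16$. By (11) and (12), at least $N/2$ indices have $w_i=1$ and $|x_{il}-\mu_l^*|\le\alpha/2$. Hence $h_l$ decreases with slope at least $1/2$ in absolute value within distance $\alpha/2$ of $\mu_l^*$.

The optimality condition is $h_l(\widehat\mu_l)\in\lambda\,\partial|\widehat\mu_l|$. Also $|g_l|+\lambda\le2C_1\varepsilon\tau<\alpha/4$. Consequently,

$$|\widehat\mu_l-\mu_l^*|\le2(|g_l|+\lambda)\ \text{ for all }l,\qquad|\widehat\mu_l|\le2(|g_l|-\lambda)_+\ \text{ if }\mu_l^*=0.$$

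By (14), at most $s$ coordinates have $|g_l|>\lambda$. The error vector therefore has at most $2s$ nonzero entries and Euclidean norm at most $6C_1\Delta$. ∎

### E. Proof of Theorem 8

*Proof:* Use (8) with $\varepsilon=\min\{1,B_t/(23n)\}$. The laws $P_J$ and $P_\varnothing$ agree on $\{\xi=0\}$. By Lemma 15, a fixed query has expectations under them that differ by more than $1/n$ for at most a fraction $(8s^{10}/d)^{t+1}$ of the sets $J$.

Run the algorithm with the exact expectations under $P_\varnothing$ as answers, and call its output $\widetilde{\boldsymbol\mu}$. For an independent uniform $J$, all these answers are accurate to $1/n$ under $P_J$ with probability at least $2/3$. Let the oracle for $P_J$ return the null answer whenever it is this accurate, and the exact answer otherwise.

If $\Pr(\|\widetilde{\boldsymbol\mu}\|_2\ge\varepsilon^\theta/24)\ge1/3$, the conclusion holds for $P_\varnothing$. Otherwise, with probability at least $1/3$, the run under $P_J$ coincides with the null run and outputs a vector of norm below $\varepsilon^\theta/24$. The mean of $P_J$ has norm $\varepsilon^\theta/12$, so the conclusion holds for some $J$. ∎

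### F. Proof of Theorem 9

*Proof:* If $n<s^{2/q}$, output zero. Otherwise, use (4) with $\varepsilon=m/n$, and put $z_l=\min\{x_l^2/\alpha^2,1\}$. Note that $\|\langle\mathbf v,\mathbf x\rangle\|_{L^q}\le2$ for unit $\mathbf v$.

Start from the function $w=1$. For $l=1,\dots,d$, query $wz_l$. While the answer exceeds $32/n$, replace $w$ by $w(1-z_l)$ and repeat the query. Since $\mathrm{Var}(wz_l)\le\mathbb E[wz_l]$, each replacement lowers $\mathbb Ew$ by more than $16/n$. When the loop leaves $l$, we have $\mathbb E[wz_l]\le64/n$, and later replacements preserve this bound.

Let $S$ be the multiset of coordinates used in replacements. As long as $|S|\le2m$, Lemma 12 gives

$$\mathbb E(1-w)\le\mathbb E\Big(\sum_{l\in S}x_l^2/\alpha^2\Big)^{q/2}\le16\varepsilon=16m/n.$$

Hence $|S|$ never reaches $\lceil m\rceil$. The final $w$ satisfies the hypotheses of Lemma 13 with $\mathbf y=\mathbf x$.

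Now query $(1+w\psi_\alpha(x_l)/\alpha)/2$ for every $l$. Each query has variance at most $16/n$, so it determines $\mathbb E[w\psi_\alpha(x_l)]$ to within $8\alpha/n=8\Delta/\sqrt m$. The resulting vector $\widetilde{\boldsymbol\mu}$ satisfies $\|\widetilde{\boldsymbol\mu}-\boldsymbol\mu^*\|_{(s)}\lesssim\Delta$. Keeping its $s$ largest entries in absolute value gives Euclidean error at most $2\|\widetilde{\boldsymbol\mu}-\boldsymbol\mu^*\|_{(2s)}\lesssim\Delta$.

At most $2d+m\le2d+s^2$ queries were made. Optimality is Theorem 8 with $t=1$. ∎

### G. Proof of Theorem 10

*Proof:* Use (8) with

$$t=\lfloor s^{\gamma/4}\rfloor,\qquad\eta=\gamma/12,\qquad B=s^{2-q/2-\gamma},\qquad\varepsilon=\min\{1,B/n\}.$$

For $s\ge C_\gamma$, the hypotheses of Lemma 14(3) hold and $s^{6\eta}/B_t\le1/B$. For $|R|\le t$, let $\Lambda_R=dP_R^{\otimes n}/dP_\varnothing^{\otimes n}$, and write $\mathbb E_0$ for the null expectation. Then

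$$\mathbb E_0\Lambda_R^{1+\eta}\le(1+C\varepsilon/B)^n\le e^C. \tag{15}$$

Couple the samples so that they share $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$ and all columns outside $J$. The null support is finite and contains all the alternative supports. The case $\mathrm{Var}f(\mathbf X^0)=0$ is therefore trivial, and we may assume that this variance is one.

Given $\boldsymbol\xi$, the null columns are independent. The orthogonal decomposition on a product space [24, Ch. 8] gives $f=\sum_{|A|\le t}f_A$. Here $f_A$ depends on $\boldsymbol\xi$ and the columns in $A$, the terms are orthogonal, and $\sum_{A\ne\varnothing}\mathbb E_0f_A^2\le1$.

For $R\subseteq J$, put $F_R=\sum_{A:A\cap J=R}f_A$. The term $F_\varnothing$ has the same value in both samples. For $1\le j\le t$,

$$\mathbb E_J\sum_{R\subseteq J,\,|R|=j}\mathbb E_0F_R^2=\sum_A\Pr(|A\cap J|=j)\,\mathbb E_0f_A^2\le(s^2/d)^j. \tag{16}$$

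Fix $J$ and $R\subseteq J$ with $|R|=j$. The function $F_R$ depends only on $\boldsymbol\xi$ and the columns outside $J\setminus R$. It therefore has the same law under $P_J$ as under $P_R$. Splitting according to whether $\Lambda_R>s^{2j/\eta}$ and using (15) gives

$$\Pr\big(|F_R(\mathbf X^1)|>s^{-2j}\mid J\big)\le e^Cs^{-2j}+s^{(2/\eta+4)j}\,\mathbb E_0F_R^2.$$

The same bound holds for $\mathbf X^0$ by Chebyshev's inequality. Sum over $R$ and average over $J$ using (16). The probability that any of these events occurs is at most

$$2\sum_{j\ge1}\Big\{e^Cs^{-j}+(s^{2/\eta+6}/d)^j\Big\}\lesssim1/s.$$

Outside these events, $|f(\mathbf X^1)-f(\mathbf X^0)|\le2\sum_{j\ge1}s^js^{-2j}\le4/s$. ∎

### H. Proof of Theorem 11

*Proof:* Let $\mathbf y=\mathbf x-\mathbf x'$ be the difference of two independent observations. For $\mathbf V$ as in (6), the variable $\langle\mathbf V,\mathbf y\mathbf y^T/2-\boldsymbol\Sigma^*\rangle$ is the average of two centered quadratic forms, minus $\bar{\mathbf x}^T\mathbf V\bar{\mathbf x}'$. The last term has second moment $\mathrm{tr}(\mathbf V\boldsymbol\Sigma^*\mathbf V\boldsymbol\Sigma^*)\le1$. The whole variable thus has $L^q$ norm at most two.

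It follows that the above-diagonal entries of $\mathbf y\mathbf y^T/4$ have a law in $\mathcal P_q(s)$, in dimension $d(d-1)/2$. Their mean consists of the entries of $\boldsymbol\Sigma^*/2$, and disjoint pairs give $\lfloor n/2\rfloor$ independent copies. Theorem 7 proves part 2. The upper-bound argument of Proposition 5, with $h\asymp s\log d$ blocks, proves part 1.

For the lower bounds, let $\mathbf Y$ have a law in $\mathcal P_q(s)$ in dimension $\lfloor d/2\rfloor$, with mean $\boldsymbol\mu$ satisfying $\|\boldsymbol\mu\|_\infty\le1$. The distributions used for Proposition 6 and Theorem 8 have this property. With independent random signs $\zeta_l$, put

$$x_{2l-1}=\tfrac13\zeta_l|Y_l|^{1/2},\qquad x_{2l}=x_{2l-1}\,\mathrm{sign}(Y_l),$$

and set any remaining coordinate to zero. Then $\mathbf x$ is centered. Its covariance matrix is block diagonal, with $\Sigma^*_{2l-1,2l}=\mu_l/9$ and spectral norm at most $1/3$.

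Given $\mathbf V$, let $v_{jl}$ be the Frobenius norm of its $(j,l)$ block of size $2\times2$. We can write

$$9\langle\mathbf V,\mathbf x\mathbf x^T-\boldsymbol\Sigma^*\rangle=2\sum_lV_{2l-1,2l}(Y_l-\mu_l)+\sum_{j\ne l}\zeta_j\zeta_le_{jl},$$

where $e_{jl}=e_{lj}$ and $|e_{jl}|\le2v_{jl}|Y_jY_l|^{1/2}$. The first term has $L^q$ norm at most $\sqrt2$.

Given $\mathbf Y$, the second term has second moment at most $8\sum_j\pi_jY_j^2$, where $\pi_j=\sum_lv_{jl}^2$ and $\sum_j\pi_j\le1$. By Lemma 12, its $L^q$ norm is at most $\sqrt8(\sqrt2+1)$. The two bounds sum to less than nine, so the law of $\mathbf x$ belongs to $\mathcal C_q(s)$.

An entrywise estimator of $\boldsymbol\Sigma^*$ now gives a randomized separable estimator of $\boldsymbol\mu$, and Proposition 6 proves part 3. A query about $\mathbf x$, averaged over the signs, is a query about $\mathbf Y$ with the same expectation. The answers in Theorem 8 are accurate to $1/n$, so they are valid for the original query as well. This proves part 4. ∎
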